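# Ensembles Are Universal for Communication-Efficient Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of small predictors were proposed as a way to train, by federated learning, models that are too large to send to a client. We prove that they are essentially the only way. Suppose that a protocol with $T$ clients trains a class of models to excess loss $\epsilon$ on every data distribution. Then, up to a fixed baseline and a pointwise error $O(\sqrt{\epsilon\log(T/\epsilon)})$, the losses of the class are equivalent to linear ensembles of functions that single clients compute. This holds for every bounded loss and every interactive protocol, and the bounds do not depend on the size of the model or of the data domain. We give algorithms for the converse. For smooth convex problems, the two directions characterize what polynomially many clients can train with any given set of client programs. For density estimation under the log loss, every trainable class is dominated by products of small experts. Our error bound is tight, and universality fails, with an exponential gap, at an excess loss of order $1/\log T$.

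## 1. Introduction

In federated learning, a server trains a model on data that stay with the clients (McMahan et al., 2017). The usual algorithms send the current model to every participant, so the capacity of a device limits the size of the model. Hamer, Mohri, and Suresh (2020) asked whether models beyond this limit can be learned. Their algorithm, FEDBOOST, takes the model to be an ensemble and sends each client a few of its base predictors.

This identifies one kind of large model that can be trained through small messages, and leaves open what the other kinds are. A server could send sub-networks, sketches, quantized weights or distilled models. It could choose them adaptively, process the replies nonlinearly, and find a good model without ever estimating a loss. It is therefore not clear that trainable classes share any structure.

We show that they do. If a class can be trained to excess loss $\epsilon$ with $T$ clients, then there is one function $\ell_0$ such that every model $h$ of the class admits weights $c,\theta_k$ and a randomized model $\rho$ from the class with

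$$
\ell(\rho,z)\;\le\;\ell_0(z)+c+\sum_k\theta_k\,g_k(z)\;\le\;\ell(h,z)+O\Big(\sqrt{\epsilon\log(T/\epsilon)}\Big)\qquad\text{for all }z .
$$

Each $g_k$ is computed by a single client, and the total weight is polynomial in $T/\epsilon$. The result has the following features.

- **Independence of the model size.** No bound depends on the number of parameters, hypotheses or data points. The loss need not be convex or smooth (Theorem 1).
- **Density estimation.** For a Bregman divergence $\mathsf B_F$, trainable models are close to ensembles formed in the dual coordinates $\nabla F(h)$. For the log loss, these are products of experts (Theorem 2).
- **A converse.** A class with such a representation can be trained with one base predictor and one reply bit per client. For smooth convex problems, the number of clients does not depend on the number of base predictors (Theorems 3 and 4).
- **Tightness.** The error term is optimal up to a constant. At excess loss of order $1/\log T$, there are trainable classes with no representation of subexponential size, over any base predictors (Theorems 5 and 6).

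Our results concern communication and sample size, and we make no claim about running time. They apply to protocols that succeed on every distribution and output a member of the class.

### 1.1. Related work

Algorithms that reduce server-to-client communication include sub-model training (Caldas et al., 2018) and subsampled ensembles (Hamer et al., 2020; Ghari & Shen, 2022). Bullins et al. (2016) proved that certain losses cannot be minimized to arbitrary precision when few attributes of each example are seen. These works treat particular algorithms or losses.

The closest structural results concern non-interactive local privacy. Daniely & Feldman (2019) showed that learnable classes of binary classifiers, when closed under negation, have small margin complexity. Dagan & Feldman (2020) showed that this condition is not sufficient. Edmonds et al. (2020; 2022) characterized agnostic binary classification by an approximate factorization norm, and used one-sided surrogate losses in the realizable case. For the zero-one loss, their relation between the two accuracies is nearly linear, and so is sharper than ours. Their lower bound flips labels, which has no analogue for a general loss or for density estimation. Theorems 5 and 6 show that general losses behave differently.

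In a finite partial monitoring game, vanishing regret requires the relevant loss differences to lie in the span of the feedback (Piccolboni & Schindelhauer, 2001; Bartók et al., 2014). This condition, called global observability, is an exact statement about a fixed game as $T\to\infty$. Theorem 1 can be read as a version of it that holds at finite $T$ and positive error, uniformly over all games.

Feldman (2017) and Chen & Rakhlin (2025) bound the complexity of general learning problems under query or privacy constraints. Their complexity measures are minimax problems over distributions, and their upper bounds carry the logarithm of the size of the domain or of the class. They do not describe the form of a learnable model.

Two ideas in our proofs come from elsewhere. Lemma 2 is a discrete envelope argument, of the kind used in mechanism design (Milgrom & Segal, 2002). The example in Theorem 5 adapts Ribe's (1979) use of entropy as a nearly additive function that is far from every linear function.

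## 2. Learning scenario

Each client holds a record $z$ from a finite set $\mathcal Z$. A record may be one example or a whole local dataset, so clients may be heterogeneous. We write $\Delta$ for the set of distributions on $\mathcal Z$, and identify functions on $\mathcal Z$ with vectors. Inequalities between vectors are pointwise.

Let $\mathcal H$ be a class of models and $\ell\colon\mathcal H\times\mathcal Z\to[0,1]$ a loss. We write $\ell_h=\ell(h,\cdot)$ and assume that these vectors form a closed set. A *randomized model* is a finitely supported distribution $\rho$ on $\mathcal H$, with loss $\ell_\rho=\mathbb E_{h\sim\rho}\,\ell_h$. The optimal loss
$$V(D)=\min_{h\in\mathcal H}\langle D,\ell_h\rangle$$
is a continuous concave function of $D\in\Delta$.

A protocol interacts with $T$ clients whose records are drawn independently from $D$, and outputs $\hat h\in\mathcal H$. It *trains $\mathcal H$ to accuracy $\epsilon$* if
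$$\mathbb E\,\langle D,\ell_{\hat h}\rangle\le V(D)+\epsilon\qquad\text{for all }D\in\Delta .$$
Some restriction on the output is needed, since one outside model with zero loss would make every class trainable. A protocol for the agnostic federated loss (Mohri et al., 2019) must handle identical domains, so our necessary conditions apply to it as well.

### 2.1. Ensemble classes

Let $\mathbb G=\{g_1,\dots,g_q\}$ be a set of *base predictors* $g_k\colon\mathcal Z\to[0,1]$. An *ensemble of weight at most $W$* is a function $v=c+\sum_k\theta_kg_k$ with $c\in\mathbb R$ and $\|\theta\|_1\le W$. For $w\in\mathbb R^{\mathcal Z}$, let $\|w\|_{\mathbb G}=\max_k|\langle w,g_k\rangle|$.

**Definition 1.** *$\mathcal H$ is a $(W,\delta)$-ensemble class over $\mathbb G$ if there is a baseline $\ell_0\in\mathbb R^{\mathcal Z}$ with the following property. For every $h\in\mathcal H$, there are an ensemble $v_h$ of weight at most $W$ and a randomized model $\rho_h$ such that*
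$$\ell_{\rho_h}\le\ell_0+v_h\le\ell_h+\delta. \tag{1}$$

The right inequality says that the ensemble is as good as $h$ on every record, up to $\delta$. The left one says that the class attains the loss of the ensemble. One cannot ask for $\ell_h\approx\ell_0+v_h$ in general, because adding dominated models does not affect training. The baseline is needed because adding the same function to every loss does not affect it either.

### 2.2. Communication constraints

**Definition 2.** *A protocol is $(\mathbb G,\kappa)$-limited if the following holds for every $f\colon\mathcal H\to[0,1]$, every client $i$, and all fixed values of the other records: the map $z_i\mapsto\mathbb E f(\hat h)$ is an ensemble of weight at most $\kappa$.*

A *client program* is a randomized map $\phi$ from $\mathcal Z$ to a finite set of replies. Examples are returning a quantized gradient for a given subset of predictors, for a sub-network, or for a compressed model, with or without privacy noise. A downlink of $B$ bits allows $2^B$ programs.

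**Lemma 1.** *(a) Suppose that each client runs one program, chosen adaptively by the server from a finite set $\mathcal F$. Then the protocol is $(\mathbb G_{\mathcal F},1)$-limited, where $\mathbb G_{\mathcal F}$ consists of the functions $z\mapsto\Pr[\phi(z)\in A]$ for $\phi\in\mathcal F$ and sets of replies $A$.*

*(b) Suppose that all clients run the same randomized code, and that each receives at most $B$ bits and sends at most $U$ bits in total, over any number of visits. Then the protocol is $(\mathbb G,2^U)$-limited for a set with $|\mathbb G|\le2^{B+U}$.*

*Proof.* Ensembles of weight at most $\kappa$ form a closed convex set, so we may fix all randomness except that of client $i$.

In (a), the program $\phi$ sent to client $i$ is then fixed, and $f(\hat h)=\psi(\phi(z_i))$ for some $\psi$ with values in $[0,1]$. Its mean is $\int_0^1\Pr[\psi(\phi(z_i))>t]\,dt$, which has weight at most one.

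In (b), the conversation with a client follows a binary protocol tree with at most $2^{B+U}$ leaves $\tau$. Let $g_\tau(z)$ be the probability that a client with record $z$ sends its bits of $\tau$ when given the server's bits of $\tau$. With everything else fixed, the server's bits are determined by the earlier bits of client $i$. Hence at most $2^U$ leaves can occur. Each occurs with probability $g_\tau(z_i)$ and determines $f(\hat h)$. ∎

To *query* $g\in\mathbb G$ is to obtain from a fresh client a bit with mean $g(z)$. In case (a), this takes one run of a program from $\mathcal F$. In case (b), it takes $B+U$ bits down and one bit up. The client code may contain arbitrary preinstalled data. If clients may upload their records, then every function is an ensemble, in agreement with the fact that training is then centralized.

## 3. Universality of ensemble methods

**Theorem 1.** *Suppose that a $(\mathbb G,\kappa)$-limited protocol with $T$ clients trains $\mathcal H$ to accuracy $\epsilon\in(0,1]$. Let $n=\lceil\log_2(4T/\epsilon)\rceil$. Then $\mathcal H$ is a $(W,\delta)$-ensemble class over $\mathbb G$, with*
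$$\delta=32\sqrt{\epsilon n},\qquad W=2\kappa T\sqrt{n/\epsilon}.$$

If $\epsilon n>1$, then (1) holds with $\ell_0=1$ and $v_h=0$. We therefore assume $\epsilon n\le1$.

The proof has three steps. First, a perturbation of the data that clients cannot detect shifts the losses of different trained models by nearly the same amount. Second, these shifts nearly cancel over any family of perturbations with mean zero, however large the family is. Third, duality turns this cancellation into a common baseline.

### 3.1. Undetectable perturbations

Let $a_D=\mathbb E\,\ell_{\hat h}\in[0,1]^{\mathcal Z}$ be the mean loss vector of the output when records are drawn from $D$. For all $D,D'\in\Delta$,
$$\langle D',a_D\rangle\ge V(D'),\qquad\langle D,a_D\rangle\le V(D)+\epsilon, \tag{2}$$
$$\|a_D-a_{D'}\|_\infty\le T\min\big\{\kappa\|D-D'\|_{\mathbb G},\ \mathrm{TV}(D,D')\big\}. \tag{3}$$
To see (3), change the law of the records from $D$ to $D'$ one client at a time. Each change moves $\mathbb E\,\ell(\hat h,z)$ by at most $\mathrm{TV}(D,D')$. By Definition 2 with $f=\ell(\cdot,z)$, it also moves it by at most $\kappa\|D-D'\|_{\mathbb G}$.

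**Lemma 2.** *Suppose that $Q$, $Q'$, $Q+w$ and $Q'+w$ are in $\Delta$. Then, for every integer $K\ge1$,*
$$\langle w,a_Q-a_{Q'}\rangle\le K\big(2\epsilon+\kappa T\|w\|_{\mathbb G}\big)+\frac1K\langle Q'-Q,\,a_Q-a_{Q'}\rangle .$$

*Proof.* Let $E_i=Q+\frac iK(Q'-Q)$ and $a_i=a_{E_i}$. Both $E_i$ and $E_i+w$ are in $\Delta$. By (3) and (2),
$$\langle E_i+w,a_i\rangle\le V(E_i+w)+\epsilon+\kappa T\|w\|_{\mathbb G}\le\langle E_i+w,a_{i+1}\rangle+\epsilon+\kappa T\|w\|_{\mathbb G}.$$
By (2), we also have $\langle E_{i+1},a_{i+1}\rangle\le\langle E_{i+1},a_i\rangle+\epsilon$. Adding the two inequalities gives
$$\langle w,a_i-a_{i+1}\rangle\le2\epsilon+\kappa T\|w\|_{\mathbb G}+\frac1K\langle Q'-Q,\,a_i-a_{i+1}\rangle .$$
Sum over $i=0,\dots,K-1$. ∎

The next lemma is the main step. We move from one member of a family of distributions to the average of about $T/\epsilon$ random members, where no single member affects the output. The path has $n$ segments. It is chosen so that the last terms in Lemma 2 sum to $O(1/K)$ over the whole path.

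**Lemma 3.** *Let $(D,D')$ be a finitely supported random pair of distributions with $\mathbb E D=\mathbb E D'$. With $\delta$ and $W$ as in Theorem 1,*
$$\mathbb E\big[V(D')-V(D)\big]\le\delta+W\,\mathbb E\|D'-D\|_{\mathbb G}.$$

*Proof.* Let $J=n-1$, so that $J\ge1$ and $2^J\ge2T/\epsilon$. Draw independent copies $(D_i,D_i')$ of the pair for $i\le2^J$. Set $w_i=D_i'-D_i$ and $\nu=\mathbb E\|w_1\|_{\mathbb G}$. For $0\le j\le J$, define
$$P_j=2^{-j}\sum_{i\le2^j}D_i,\qquad\bar w_j=2^{-j}\sum_{i\le2^j}w_i .$$
The path is
$$Q_J=P_J,\qquad Q_j=\tfrac12(P_j+Q_{j+1})\quad(0\le j<J),\qquad Q_{-1}=D_1 .$$
Put $P_{-1}=P_0$ and $\bar w_{-1}=\bar w_0$. Let $b_j=a_{Q_j}$ and $\gamma_j=\mathbb E\langle w_1,b_j\rangle$. For $j\ge0$, the distribution $Q_j$ is a combination of $P_j,\dots,P_J$. Thus $b_j$ is unchanged when the first $2^j$ pairs are permuted. We refer to this fact as symmetry.

*The ends of the path.* By (2),
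$$\mathbb E[V(D')-V(D)]\le\gamma_{-1}+\epsilon .$$
Now replace $D_1$ in $P_J$ by a fixed distribution. By (3), this changes $b_J$ by at most $T2^{-J}$ in each coordinate, and it makes $b_J$ independent of $w_1$. Since $\mathbb Ew_1=0$ and $\|w_1\|_1\le2$, we get $\gamma_J\le2T2^{-J}\le\epsilon$.

*One segment.* Let $-1\le j<J$. Both $Q_j$ and $Q_{j+1}$ are pointwise at least $P_j/4$, and $\bar w_j\ge-P_j$. So Lemma 2 applies to them with $w=\bar w_j/4$. By symmetry, $\mathbb E\langle\bar w_j,b_j\rangle=\gamma_j$ and $\mathbb E\langle\bar w_j,b_{j+1}\rangle=\gamma_{j+1}$. Also, $\mathbb E\|\bar w_j\|_{\mathbb G}\le\nu$. Therefore
$$\gamma_j-\gamma_{j+1}\le K(8\epsilon+\kappa T\nu)+\frac4K\,r_j,\qquad r_j=\mathbb E\langle Q_{j+1}-Q_j,\,b_j-b_{j+1}\rangle. \tag{4}$$

*The sum of the $r_j$.* For $1\le j\le J$, let $s_j=\mathbb E\langle Q_j-Q_{j-1},b_j\rangle$. For $1\le j<J$, the definition of the path gives
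$$Q_{j+1}-Q_j=Q_j-P_j,\qquad Q_j-P_{j-1}=2(Q_j-Q_{j-1}).$$
By symmetry, $\mathbb E\langle P_j,b_j\rangle=\mathbb E\langle P_{j-1},b_j\rangle$. It follows that $\mathbb E\langle Q_{j+1}-Q_j,b_j\rangle=2s_j$, and so
$$r_j=2s_j-s_{j+1}\qquad(1\le j<J).$$
Since $Q_0-Q_{-1}=Q_1-Q_0=\frac12(Q_1-P_0)$, we have $r_{-1}\le1$ and $r_0\le\frac12-s_1$. By symmetry, $s_J=\frac12\mathbb E\langle P_J-P_{J-1},b_J\rangle=0$. Finally, (2) gives $s_j\le\mathbb EV(Q_j)-\mathbb EV(Q_{j-1})+\epsilon$, and these bounds telescope. Hence
$$\sum_{j=-1}^{J-1}r_j\le\frac32+\sum_{j=1}^{J-1}s_j\le\frac32+1+n\epsilon\le\frac72 .$$

Summing the $n$ inequalities (4) and using the bounds at the two ends,
$$\mathbb E[V(D')-V(D)]\le2\epsilon+8nK\epsilon+\frac{14}K+nK\kappa T\nu .$$
Take $K=\lceil(\epsilon n)^{-1/2}\rceil\le2(\epsilon n)^{-1/2}$. The right side is then at most $32\sqrt{\epsilon n}+2\kappa T\sqrt{n/\epsilon}\;\nu$. ∎

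### 3.2. Proof of Theorem 1

For $x\in\Delta-\Delta$, define
$$\Gamma(x)=\sup\ \mathbb E\big[V(D')-V(D)-W\|D'-D\|_{\mathbb G}\big],$$
where the supremum is over finitely supported random pairs with $\mathbb E[D'-D]=x$. This function is bounded. It is concave because random pairs can be mixed, and $\Gamma(0)\le\delta$ by Lemma 3. The origin is in the relative interior of the symmetric convex set $\Delta-\Delta$, so $\Gamma$ has a supergradient $\ell_0$ there. Considering deterministic pairs, we obtain
$$V(D')-V(D)\le\delta+\langle D'-D,\ell_0\rangle+W\|D'-D\|_{\mathbb G}\qquad\text{for all }D,D'\in\Delta. \tag{5}$$

Fix $h\in\mathcal H$. For $v$ in the polytope $\{\sum_k\theta_kg_k:\|\theta\|_1\le W\}$, let
$$\Phi(D,D',v)=V(D')-\langle D,\ell_h\rangle-\langle D'-D,\ell_0+v\rangle .$$
Since $\langle D,\ell_h\rangle\ge V(D)$, inequality (5) gives $\max_{D,D'}\min_v\Phi\le\delta$. The function $\Phi$ is continuous, concave in $(D,D')$, and affine in $v$. By the minimax theorem (Sion, 1958), a single $v$ satisfies $\Phi(D,D',v)\le\delta$ for all $D,D'$.

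Let $c=\max_{D'}[V(D')-\langle D',\ell_0+v\rangle]$ and $v_h=v+c$. Then
$$V(D)\le\langle D,\ell_0+v_h\rangle\le\langle D,\ell_h\rangle+\delta\qquad\text{for all }D\in\Delta .$$
Point masses give the right inequality of (1). The lower bound says that $\max_D\min_\rho\langle D,\ell_\rho-\ell_0-v_h\rangle\le0$. The vectors $\ell_\rho$ form a compact convex set, so a second use of the minimax theorem gives $\rho_h$ with $\ell_{\rho_h}\le\ell_0+v_h$. ∎

Conversely, every $(W,\delta)$-ensemble class satisfies (5), as one sees by applying (1) to a model that is optimal for $D$. We use this in the appendix.

### 3.3. Universality for density estimation

Theorem 1 describes losses. For density estimation, it also describes the models.

Let $\mathcal Z=\mathcal Y$. Let $F$ be continuous and strictly convex on $\Delta$, and differentiable at each point that minimizes $F$ plus a linear function over $\Delta$. Negative entropy and the squared Euclidean norm both qualify. For such a point $h$, define
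$$\ell(h,y)=-F(h)-\langle\nabla F(h),\mathbf 1_y-h\rangle .$$
Then $\langle D,\ell_h\rangle=\mathsf B_F(D\,\|\,h)-F(D)$, where $\mathsf B_F$ is the Bregman divergence. Given a baseline $\ell_0$, the *dual ensemble* with weights $\theta$ is
$$p_\theta=\operatorname*{argmin}_{p\in\Delta}\ F(p)+\Big\langle p,\ \ell_0+\sum_k\theta_kg_k\Big\rangle .$$
Families of this form are familiar from boosting (Collins et al., 2002).

**Theorem 2.** *Let $\mathcal H$ be a class of distributions whose losses differ by at most $\Lambda$ at every $y$. Suppose that a $(\mathbb G,\kappa)$-limited protocol with $T$ clients trains $\mathcal H$ to accuracy $\epsilon\in(0,\Lambda]$. Let $n=\lceil\log_2(4T\Lambda/\epsilon)\rceil$ and $\delta=32\sqrt{\epsilon\Lambda n}$. Then there is a baseline such that every $h\in\mathcal H$ has a dual ensemble $p_\theta$ with $\|\theta\|_1\le2\kappa T\Lambda\sqrt{n\Lambda/\epsilon}$ and*
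$$\mathsf B_F(D\,\|\,p_\theta)\le\mathsf B_F(D\,\|\,h)+\delta\qquad\text{for all }D\in\Delta .$$
*In particular, $\mathsf B_F(h\,\|\,p_\theta)\le\delta$.*

*Proof.* Apply Theorem 1 to the loss $(\ell(h,y)-\min_{h'}\ell(h',y))/\Lambda$. Rescale, and absorb the subtracted term into the baseline. This gives $e=\ell_0+c+\sum_k\theta_kg_k$, with the stated weight, such that $\ell_\rho\le e\le\ell_h+\delta$ for some $\rho$.

Let $p=p_\theta$. First-order optimality gives $\langle\nabla F(p)+e,\mathbf 1_y-p\rangle\ge0$ for each $y$, that is,
$$\ell(p,y)\le e(y)-\big(F(p)+\langle p,e\rangle\big).$$
Bregman divergences are non-negative, so $\langle p,e\rangle\ge\langle p,\ell_\rho\rangle\ge-F(p)$. Hence $\ell_p\le e\le\ell_h+\delta$. Take the expectation under $D$, and then set $D=h$. ∎

For the log loss, the conclusion is that one fixed distribution $h_0$ satisfies, for every $h\in\mathcal H$ and a suitable $\theta$,
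$$h(y)\le e^{\delta}\,p_\theta(y)\quad\text{for all }y,\qquad p_\theta(y)\propto h_0(y)\prod_ke^{-\theta_kg_k(y)} .$$
Thus every trainable class is dominated by products of experts (Hinton, 2002). Conversely, the products with $\|\theta\|_1\le W$ form a $(W,0)$-ensemble class, since the normalizing constant does not depend on $y$.

Hamer et al. (2020) showed that linear combinations of the domain distributions are optimal for every Bregman divergence. Theorem 2 shows that communication constraints select linear combinations in the dual coordinates. For the squared norm, the two coordinate systems agree, and this is the loss for which they proposed an unbiased version of FEDBOOST.

A similar statement holds for regression.

**Corollary 1.** *Let $z=(x,y)$ with $y\in\{0,1\}$, let the models take values in $[0,1]$, and let $\ell(h,z)=(h(x)-y)^2$. Under the assumptions of Theorem 1, there is a function $h_0$ such that every $h\in\mathcal H$ is uniformly within $\sqrt\delta+\delta/2$ of*
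$$h_0(x)+\tfrac12\sum_k\theta_k\big(g_k(x,0)-g_k(x,1)\big)\qquad\text{for some }\|\theta\|_1\le W.$$

*Proof.* Fix $x$, and write $t=h(x)$ and $e_y=(\ell_0+v_h)(x,y)$. The right side of (1) gives $e_0\le t^2+\delta$ and $e_1\le(1-t)^2+\delta$. The left side and Jensen's inequality give $\sqrt{e_0}+\sqrt{e_1}\ge1$. Thus $\sqrt{e_0}\ge t-\sqrt\delta$, which implies $e_0\ge t^2-2\sqrt\delta$. Similarly, $e_1\ge(1-t)^2-2\sqrt\delta$. So $(1+e_0-e_1)/2$ is within $\sqrt\delta+\delta/2$ of $t$, and it has the stated form. ∎

## 4. Algorithms

We now show that ensemble classes can be trained with one query per client. Clients never evaluate the baseline, because it cancels in every comparison.

### 4.1. General classes

The server queries each $g_k$ on $m$ clients, in a single round, and forms the averages $\hat g_k$. It then solves
$$\min_{c,\theta,\rho}\ c+\sum_k\theta_k\hat g_k\qquad\text{subject to}\quad\|\theta\|_1\le W,\quad\ell_\rho\le\ell_0+c+\sum_k\theta_kg_k, \tag{6}$$
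and outputs a model drawn from $\rho$. The minimum is attained by compactness.

**Theorem 3.** *For a $(W,\delta)$-ensemble class over $q$ base predictors, this protocol uses $qm$ clients and has accuracy $\delta+W\sqrt{2\ln(2q)/m}$.*

*Proof.* Let $\xi=\max_k|\hat g_k-\langle D,g_k\rangle|$. Hoeffding's maximal inequality gives $\mathbb E\xi\le\sqrt{\ln(2q)/(2m)}$. Let $\hat v$ and $\rho$ be the ensemble and randomized model that solve (6), and let $h$ be optimal for $D$. Since $v_h$ is feasible,
$$\langle D,\ell_\rho\rangle\le\langle D,\ell_0+\hat v\rangle\le\langle D,\ell_0+v_h\rangle+2W\xi\le V(D)+\delta+2W\xi .\qquad∎$$

Together with Lemma 1(b) and Theorem 1, this determines the number of bits per client up to a constant factor, with a change in accuracy.

**Corollary 2.** *Let $b\ge1$ be an integer and $\epsilon,\delta\in[2^{-b},1]$.*

*(a) If $\mathcal H$ can be trained to accuracy $\epsilon$ with at most $2^b$ clients and $b$ bits per client, then it is a $(2^{O(b)},O(\sqrt{\epsilon b}))$-ensemble class over at most $2^b$ base predictors.*

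*(b) Every $(2^b,\delta)$-ensemble class over at most $2^b$ base predictors can be trained to accuracy $2\delta$ in one round, with $2^{O(b)}$ clients and $b+1$ bits per client.*

### 4.2. Smooth convex classes

The factor $q$ in Theorem 3 is moderate for a list of pre-trained predictors. It is exponential when a message may describe an arbitrary small model. We remove it for convex problems.

Let $\mathcal H=\Delta_N$ be the simplex in $\mathbb R^N$, as in FEDBOOST. Assume that each $\ell(\cdot,z)$ is convex and differentiable, and that for some $\beta\ge1$, all $\alpha,\alpha'\in\Delta_N$ and all $\eta\in[0,1]$,
$$\ell\big((1-\eta)\alpha+\eta\alpha',z\big)\le\ell(\alpha,z)+\eta\langle\nabla\ell(\alpha,z),\alpha'-\alpha\rangle+\beta\eta^2/2. \tag{7}$$
Given a representation (1), let $\bar\alpha$ denote the mean of $\rho_\alpha$. By convexity, $\ell_{\bar\alpha}\le\ell_0+v_\alpha$.

The algorithm in Figure 1 takes Frank–Wolfe steps (see Jaggi, 2013). It compares candidates by sampling base predictors in proportion to their weights, as FEDBOOST does. The ensemble of $\alpha$ may underestimate the loss of $\alpha$, so each step starts from $\bar\alpha$, whose loss it bounds from above.

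> **Algorithm** ENSEMBLEFW
>
> **Parameters:** rounds $R$, step size $\eta$, batch size $m$, any $\alpha_0\in\Delta_N$.
>
> For $t=0,\dots,R-1$:
> 1. Form the candidates $x_j=(1-\eta)\bar\alpha_t+\eta\mathbf 1_j$ for $j\le N$.
> 2. For each $j$, write $v_{x_j}=c+\sum_k\theta_kg_k$. For each of $m$ clients, draw $k$ with probability $|\theta_k|/\|\theta\|_1$ and query $g_k$ to get a bit $X$. Average the values $c+\|\theta\|_1\operatorname{sign}(\theta_k)X$. If $\theta=0$, use $c$.
> 3. Let $\alpha_{t+1}$ be the candidate with the smallest average.
>
> **Output:** $\bar\alpha_R$.

*Figure 1.* Training a convex ensemble class.

**Theorem 4.** *Assume (7), and let $\Delta_N$ be a $(W,\delta)$-ensemble class with $0<\delta\le1/2$. Set*
$$\eta=\sqrt{\delta/\beta},\qquad R=\lceil\eta^{-1}\ln(1/\delta)\rceil,\qquad m=\lceil2W^2\ln(2N)/\delta^2\rceil .$$
*Then* ENSEMBLEFW *has accuracy $5\sqrt{\beta\delta}$ and uses at most $RNm$ clients, whatever the number of base predictors.*

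*Proof.* Write $L(\alpha)=\langle D,\ell_\alpha\rangle$ and $u_t=\langle D,\ell_0+v_{\alpha_t}\rangle-V(D)$. Then $L(\bar\alpha_t)-V(D)\le u_t$ and $u_0\le1+\delta$.

By convexity, some $j$ satisfies $\langle\nabla L(\bar\alpha_t),\mathbf 1_j-\bar\alpha_t\rangle\le V(D)-L(\bar\alpha_t)$. For this $j$, inequalities (1) and (7) give
$$\langle D,\ell_0+v_{x_j}\rangle-V(D)\le(1-\eta)u_t+\beta\eta^2/2+\delta .$$
Given the past, the values averaged in step 2 are independent, have mean $\langle D,v_{x_j}\rangle$, and lie in an interval of length $2W$. So the largest of the $N$ estimation errors has expectation at most $W\sqrt{2\ln(2N)/m}\le\delta$. Step 3 loses at most twice this error. Hence
$$\mathbb Eu_{t+1}\le(1-\eta)\,\mathbb Eu_t+\tfrac72\delta .$$
It follows that $\mathbb Eu_R\le(1+\delta)e^{-\eta R}+7\delta/(2\eta)\le\frac32\delta+\frac72\sqrt{\beta\delta}\le5\sqrt{\beta\delta}$. ∎

We obtain a characterization with no loss in per-client communication.

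**Corollary 3.** *Consider convex problems on $\Delta_N$ that satisfy (7) with $\beta\le\mathrm{poly}(N)$, and arbitrary finite sets $\mathcal F_N$ of client programs. The following are equivalent.*

1. *For every $\epsilon$, accuracy $\epsilon$ can be reached with $\mathrm{poly}(N,1/\epsilon)$ clients, each running one program from $\mathcal F_N$.*
2. *For every $\delta$, the class is a $(\mathrm{poly}(N,1/\delta),\delta)$-ensemble class over $\mathbb G_{\mathcal F_N}$.*

*Proof.* Given 1, apply Lemma 1(a) and Theorem 1 with $\epsilon=c\,\delta^2/\log(2N/\delta)$, for a small constant $c>0$. Given 2, apply Theorem 4 with $\delta=\epsilon^2/(25\beta)$. Each query is one run of a program from $\mathcal F_N$. ∎

## 5. Limits of universality

Both the square root and the logarithm in Theorem 1 are necessary.

**Theorem 5.** *Let $s\in(0,1]$, and let $m\ge\max\{8,s^{-2}\}$ be an integer. There is a class that a $(\mathbb G,1)$-limited protocol with $T=m^4$ clients trains to accuracy $\epsilon=2s^2/\ln m$, and that is not a $(W,\delta)$-ensemble class over $\mathbb G$ for any $W$ and any $\delta<s/16$.*

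For these parameters, Theorem 1 gives $\delta=O(s)$. One might hope to avoid the logarithm by choosing other base predictors. The next result rules this out.

**Theorem 6.** *For infinitely many $T$, there is a class with the following two properties.*

1. *It can be trained to accuracy $O(1/\log T)$ by $T$ clients, each of which receives nothing and sends $O(\log T)$ bits.*
2. *If it is a $(W,1/8)$-ensemble class over any set of $q$ base predictors, then $qW^2\ge\exp(T^{1/40})$.*

By Theorem 1, the same resources with accuracy $c/\log T$, for a small enough constant $c$, would give such a representation with $qW^2\le\mathrm{poly}(T)$. Universality therefore sets in at an excess loss of order $1/\log T$. The proofs are in Appendices A and B.

## 6. Conclusion

We showed that every model class that can be trained accurately through limited clients is equivalent to a class of ensembles of the functions those clients compute. The error of this equivalence is tight and independent of the size of the model. For density estimation, the ensembles are formed in the dual coordinates of the divergence. We also gave algorithms that train ensemble classes with one base predictor per client. Two questions remain open: which non-convex ensemble classes can be trained with far fewer clients than base predictors, and when the representation can be computed efficiently.

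## A. Tightness of the error bound (Theorem 5)

Both appendices use the following observation. Let records be pairs $(y,u)$ with $y\in\mathcal Y$. Suppose that for every distribution $P$ on $\mathcal Y$, some model $h_P$ has excess loss at most $\epsilon_0$ under every $D$ with marginal $P$. Let each client send $y$, and let the server output $h_{\hat P}$ for the empirical marginal $\hat P$. This protocol has accuracy
$$\epsilon_0+\sqrt{|\mathcal Y|/T}. \tag{8}$$
Indeed, replacing the marginal of $D$ by $\hat P$ changes every excess loss by at most $2\,\mathrm{TV}(P,\hat P)$, whose expectation is at most $\sqrt{|\mathcal Y|/T}$.

**The class.** Let $\mathcal Z=[m]\times\{0,1\}$. A model is a distribution $\mu$ on $[m]$ with $\mu\ge m^{-2}$, and its loss is
$$\ell(\mu,(y,u))=\frac{(1+su)\ln(1/\mu(y))}{4\ln m}\in[0,1].$$
Clients send $y$, so we may take $\mathbb G$ to be the indicators of events that depend only on $y$.

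**Training.** Let $h_P=(1-1/m)P+m^{-2}$. For $D$ with marginal $P$, put $\omega(y)=1+s\,\mathbb E[u\mid y]\in[1,1+s]$ and $\bar\omega=\mathbb E_P\,\omega$. Over all distributions $\mu$, the sum $\sum_yP(y)\omega(y)\ln(1/\mu(y))$ is minimized at $\mu^*=P\omega/\bar\omega$. Using $P$ in place of $\mu^*$ increases it by
$$\bar\omega\,\mathrm{KL}(\mu^*\|P)\le\bar\omega\,\chi^2(\mu^*\|P)=\mathrm{Var}_P(\omega)/\bar\omega\le s^2/4 .$$
Using $h_P$ in place of $P$ adds at most $-2\ln(1-1/m)\le4/m$. By (8), and since $1/m\le s^2$, the accuracy is at most
$$\frac{s^2/4+4/m}{4\ln m}+m^{-3/2}\le\frac{2s^2}{\ln m}.$$

**No accurate representation.** Define a random pair $(D,D')$ by choosing one of two cases with equal probability.

- $D$ and $D'$ are the point masses at $(y,1)$ and $(y,0)$, for a uniform $y$. The best model has $\mu(y)\ge1-1/m$, so $V(D')-V(D)\ge-s/(2m\ln m)$.
- $D$ and $D'$ are uniform on $[m]\times\{0\}$ and $[m]\times\{1\}$. Then $V(D')-V(D)=s/4$.

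We have $\mathbb ED=\mathbb ED'$, and $\|D'-D\|_{\mathbb G}=0$ in both cases. Taking expectations in (5), every representation satisfies $\delta\ge s/8-s/(4m\ln m)\ge s/16$. ∎

## B. Failure at accuracy $1/\log T$ (Theorem 6)

**The class.** Let $m$ be a large prime, $T=m^4$, $r=\lfloor m^{0.1}\rfloor$ and $\mathcal Y=\mathbb F_m^2$. Let $\Sigma$ be the set of the $m^r$ polynomials of degree less than $r$ over $\mathbb F_m$, and let $A_\sigma\subset\mathcal Y$ be the graph of $\sigma$. Each graph has $m$ points, and two graphs share fewer than $r$ points. This is the design of Nisan & Wigderson (1994).

A record is $(y,u)\in\mathcal Y\times\{0,1\}^\Sigma$. A model is a pair $(\mu,\lambda)$ of non-negative vectors on $\mathcal Y$ and $\Sigma$, each with total mass at most one. Its loss is given by
$$2\,\ell\big((\mu,\lambda),(y,u)\big)=\min\Big\{2,\ \ \log_m\frac1{\mu(y)},\ \ \min_{\sigma:\,y\in A_\sigma}\Big[1-\frac{u_\sigma}2+15\log_m\frac1{\lambda_\sigma}\Big]\Big\}. \tag{9}$$

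**Training.** Fix a distribution $P$ on $\mathcal Y$. Call $y$ *light* if $P(y)<m^{-1/2}$. Let $t_\sigma$ be the mass of the light points of $A_\sigma$, and call $\sigma$ *large* if $t_\sigma\ge m^{-0.15}$.

By the Bonferroni inequality, any $k$ distinct graphs satisfy $\sum t_\sigma\le1+k^2rm^{-1/2}/2$. This is at most $2$ when $k\le\lceil3m^{0.15}\rceil$ and $m$ is large. On the other hand, $\lceil3m^{0.15}\rceil$ large graphs would have $\sum t_\sigma\ge3$. So there are fewer large graphs than this, and their $t_\sigma$ sum to at most $2$. We may therefore define $h_P=(P,\lambda^P)$, where $\lambda^P_\sigma=t_\sigma/2$ for large $\sigma$ and $\lambda^P_\sigma=0$ otherwise.

Fix a competitor $(\mu,\lambda)$ and any $D$ with marginal $P$. We bound $d=2\ell(h_P,z)-2\ell((\mu,\lambda),z)$ according to the first term that attains the competitor's minimum in (9).

- If it is the constant $2$, then $d\le0$.
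- If it is the second term, then $d\le\mu(y)/(P(y)\ln m)$. This contributes at most $1/\ln m$ in expectation.
- If it is the term of some $\sigma$ and $y$ is not light, then $2\ell(h_P,z)\le1/2$, so $d\le0$.
- If it is the term of a large $\sigma$ and $y$ is light, then $d\le15\log_m(2\lambda_\sigma/t_\sigma)\le30\lambda_\sigma/(t_\sigma\ln m)$. This event has probability at most $t_\sigma$. Summed over $\sigma$, it contributes at most $30/\ln m$.
- If it is the term of a $\sigma$ that is not large and $y$ is light, then $d\le2$. This term is below $2$, which forces $\lambda_\sigma>m^{-0.1}$. There are at most $m^{0.1}$ such $\sigma$, each with $t_\sigma<m^{-0.15}$. They contribute at most $2m^{-0.05}$.

So $h_P$ has excess loss $O(1/\ln m)$ under every $D$ with marginal $P$. Property 1 follows from (8).

**No small representation.** For $\sigma\in\Sigma$ and $b\in\{0,1\}$, let $D_\sigma^b$ draw $y$ uniformly from $A_\sigma$ and, independently, $u$ uniformly subject to $u_\sigma=b$. The model with $\lambda_\sigma=1$ shows that $V(D_\sigma^1)\le1/4$. For the uniform marginal $P$ on $A_\sigma$, only $\sigma$ is large, so $h_P$ has loss $1/2$ under $D_\sigma^0$. Since $h_P$ is nearly optimal, $V(D^0_\sigma)\ge1/2-o(1)$.

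Let $w_\sigma=D_\sigma^0-D_\sigma^1$. For a function $g$ on $\mathcal Z$, let $\hat g_y(\sigma)=\mathbb E_u[(-1)^{u_\sigma}g(y,u)]$, with $u$ uniform. Then $\langle w_\sigma,g\rangle=\frac2m\sum_{y\in A_\sigma}\hat g_y(\sigma)$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_\sigma\langle w_\sigma,g\rangle^2\le\frac4m\sum_{y\in\mathcal Y}\sum_\sigma\hat g_y(\sigma)^2\le4m\|g\|_\infty^2 .$$
Let $\zeta=m^{(1-r)/2}$, and draw $\sigma$ uniformly. For every $g$, and for every set $\mathbb G$ of $q$ base predictors, it follows that
$$\mathbb E|\langle w_\sigma,g\rangle|\le2\zeta\|g\|_\infty,\qquad\mathbb E\|w_\sigma\|_{\mathbb G}\le2\zeta\sqrt q .$$

Suppose that (1) holds with $\delta=1/8$. Fix any model $h$, and write $\ell_0=(\ell_0+v_h)-v_h$. The first term takes values in $[0,2]$, so $\mathbb E\langle w_\sigma,\ell_0\rangle\le4\zeta+2\zeta W\sqrt q$. Averaging (5) over the pairs $(D,D')=(D_\sigma^1,D_\sigma^0)$ gives
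$$\frac14-o(1)\le\frac18+4\zeta+4\zeta W\sqrt q .$$
For large $m$, this implies $qW^2\ge m^{r-1}/1600\ge\exp(m^{0.1})=\exp(T^{1/40})$. ∎
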